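\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Explicit multipliers for localized demographic parity:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
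Localized demographic parity asks a predictor to place a prescribed fraction $\ell_m$ of every sensitive group at or below each of finitely many thresholds $z_m$. Charpentier, Denis, Elie, Hebiri and Hu showed that the best discretized predictor with this property minimizes a pointwise Lagrangian whose multipliers solve a dual problem. Their proof obtains the multipliers from coercivity of the dual objective, and fairness by differentiating it. We give a simpler proof that needs neither step. The predictor and the multipliers are written down from the group quantiles of the Bayes regressor, and we verify them by observing that one finite sequence decreases and then increases. The same observation solves the empirical dual by sorting. We also obtain finite-sample guarantees for the original estimator that depend neither on the grid size nor on the number of thresholds.
\end{abstract}

\section{Introduction}

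A regression score often affects people through a few cutoffs, such as the level above which a loan is granted. Demographic parity (DP) requires the whole distribution of the score to be the same in every sensitive group, which is more than such a decision calls for. \citet{CDEHH} therefore introduced $(\bl,\cZ)$-fairness, which fixes the groupwise distribution function only at the cutoffs:
\[
\PP\big(f(X,S)\le z_m\mid S=s\big)=\ell_m\qquad\text{for all $s$ and $m$.}
\]
Their main result (Theorem~2.2 there) describes the most accurate fair predictor with values in a finite grid. It minimizes a penalized squared distance to the Bayes regressor, with penalties given by a minimizer of a dual objective $H$. This paper gives an elementary and self-contained proof of that theorem.

\paragraph{Related work.}
The only earlier proof we know of is the original one, which follows the Lagrangian method of \citet{CDHOP}. The ideas we use are known in other settings. \citet{IBGIL} solve in closed form the Wasserstein projection of a real distribution under quantile constraints. \citet{LDH} use optimal transport to derive a clipped quantile rule for parity in a tail, and prove an $N^{-1/2}$ fairness bound for its plug-in version. Our predictor is a grid analogue of these rules.

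The closest precedent for our multipliers is nested optimal transport \citep{CMP}. In its semi-discrete form, recalled in \citet[Theorem~2.3]{AOP}, the increments of the dual potential are quantiles of the differences between consecutive costs. Checking optimality by comparing adjacent options only is the single-crossing argument familiar from economics; see \citet{MS} for the single-crossing property. Certifying a feasible point by a multiplier is the principle of \citet{Everett} and of the generalized Neyman--Pearson lemma, which \citet{ZDC} apply to fair classification. None of these results is invoked in our proofs.

\paragraph{Our approach.}
The thresholds cut the grid into $M+1$ blocks, and the constraints see only the block in which a prediction falls. The extra loss from moving up one block is a decreasing function of the Bayes score. So each group should fill the blocks in the order of its scores, and the $m$-th multiplier should make the individual at the $\ell_m$-quantile indifferent between the two blocks that meet at $z_m$.

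\paragraph{Why explicit multipliers rather than dual minimization?}
The original proof has four steps after forming the Lagrangian: (a)~$H$ is convex and coercive, so it has a minimizer; (b)~$H$, an expectation of a maximum, is differentiable and its gradient can be computed; (c)~the first-order condition gives fairness; (d)~weak duality gives optimality. The analytic work lies in (a) and (b).\footnote{In \citet{CDEHH}, step (b) is stated without proof. The lower bound displayed for (a) depends on $\lambda$ only through $\sum_s\lambda_s$, so it must be applied group by group to give coercivity.} We keep (d) and replace (a)--(c) by a comparison of $M+1$ numbers. Fairness holds by the definition of a quantile, and the proof uses no compactness, convex analysis, differentiation or transport theory.

\paragraph{Contributions.}
(i)~We prove the theorem of \citet{CDEHH} under its original hypotheses, with formulas for the predictor and the multipliers. (ii)~We show that the optimal predictor is unique and that every dual minimizer produces it. (iii)~As a by-product, we remove the term $K^2/N$ and the factor $M$ from their finite-sample bounds. The complete proof of (i) and (ii) is Appendix~\ref{app:main}. We do not treat their discretization bound or the variants in their Section~4.

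\section{Statistical setting}\label{sec:setting}

\paragraph{Data and risk.}
We keep the notation of \citet{CDEHH}. The triplet $(X,S,Y)$ takes values in $\R^d\times\cS\times[-A,A]$, where $\cS$ is finite and $\pi_s:=\PP(S=s)>0$. We write $\PP_s$ and $\E_s$ for conditioning on $S=s$, and $[M]:=\{1,\dots,M\}$. The Bayes regressor is $f^\star(x,s):=\E[Y\mid X=x,S=s]\in[-A,A]$. The risk $R(f):=\E[(Y-f(X,S))^2]$ satisfies
\begin{equation}\label{eq:risk}
R(f)-R(f^\star)=\sum_{s\in\cS}\pi_s\,\E_s\big[(f(X,s)-f^\star(X,s))^2\big].
\end{equation}

\paragraph{Non-atomicity.}
There is one regularity condition, the same as in the original theorem.

\begin{assumption}[Continuity]\label{ass:cont}
In each group $s$, the function $t\mapsto\PP_s(f^\star(X,s)\le t)$ is continuous.
\end{assumption}

\paragraph{Predictor classes and discretization.}
Let $\cY_K$ consist of $K\ge2$ equally spaced points from $-A$ to $A$, and let $\cF_K$ be the class of measurable maps $\R^d\times\cS\to\cY_K$. Equal spacing will play no role.

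\subsection{$(\bl,\cZ)$-fair predictor}

\paragraph{Quantile/threshold constraints.}
Fix levels $\bl=(\ell_1<\dots<\ell_M)$ in $(0,1)$ and thresholds $\cZ=(z_1<\dots<z_M)$ in $[-A,A]$. Call $f\in\cF_K$ \emph{fair} if
\[
\PP_s\big(f(X,s)\le z_m\big)=\ell_m\qquad(s\in\cS,\ m\in[M]),
\]
and \emph{optimal} if it is fair and has the least risk among fair predictors. With $z_0=-\infty$ and $z_{M+1}=+\infty$, define the blocks
\[
B_j:=\cY_K\cap(z_j,z_{j+1}],\qquad j=0,\dots,M.
\]
A fair predictor gives $B_j$ probability $\ell_{j+1}-\ell_j>0$, where $\ell_0=0$ and $\ell_{M+1}=1$. If a block is empty, there is thus no fair predictor to characterize. We take all blocks nonempty, as the original statement implicitly does.

\paragraph{Lagrangian form.}
Put $a(y):=(\one\{y\le z_m\})_{m\in[M]}$. For $\lambda\in\R^{|\cS|\times M}$ with rows $\lambda_s$, the penalized risk and the dual objective are
\begin{align*}
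\cR_\lambda(f)&:=R(f)+\sum_{s,m}\lambda_{s,m}\Big(\PP_s\big(f(X,s)\le z_m\big)-\ell_m\Big),\\
H(\lambda)&:=\sum_{s}\E_s\Big[\max_{y\in\cY_K}\Phi_{s,\lambda}(X,y)\Big],
\end{align*}
where $\Phi_{s,\lambda}(x,y):=-\pi_s(y-f^\star(x,s))^2-\langle\lambda_s,a(y)-\bl\rangle$.

\paragraph{Explicit solution.}
For a score $t\in\R$, the cost of block $j$ and the cost of moving from block $m-1$ to block $m$ are
\[
c_j(t):=\min_{y\in B_j}(y-t)^2,\qquad w_m(t):=c_m(t)-c_{m-1}(t).
\]
Given cut points $q=(q_1\le\dots\le q_M)$, set $q_0=-\infty$ and $q_{M+1}=+\infty$. For $q_j<t\le q_{j+1}$, let $p_q(t)$ be the point of $B_j$ nearest to $t$ (the smaller one if there are two). By construction,
\begin{equation}\label{eq:cut}
p_q(t)\le z_m\iff t\le q_m .
\end{equation}
By Assumption~\ref{ass:cont}, each group has quantiles $q_s=(q_{s,1}<\dots<q_{s,M})$ with $\PP_s(f^\star(X,s)\le q_{s,m})=\ell_m$. Define
\begin{equation}\label{eq:solution}
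g(x,s):=p_{q_s}\big(f^\star(x,s)\big),\qquad \lambda^\star_{s,m}:=\pi_s\,w_m(q_{s,m}).
\end{equation}

\begin{theorem}[Optimal fair discretized predictor]\label{thm:main}
Let Assumption~\ref{ass:cont} hold.
\begin{enumerate}
\item[(i)] The predictor $g$ is optimal, $\lambda^\star$ minimizes $H$ over $\R^{|\cS|\times M}$, and for every $(x,s)$,
\begin{equation}\label{eq:pointwise}
g(x,s)\in\argmin_{y\in\cY_K}\Big\{\pi_s\big(y-f^\star(x,s)\big)^2+\langle\lambda^\star_s,a(y)\rangle\Big\}.
\end{equation}
\item[(ii)] Every optimal predictor equals $g$ almost surely. If $\lambda^\star$ is replaced by any minimizer of $H$, the set in \eqref{eq:pointwise}, evaluated at $(X,S)$, is almost surely $\{g(X,S)\}$.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~2.2 of \citet{CDEHH}, with $g$ as their $f^\star_{(\bl,\cZ)\text{-fair}}$. Part (ii) shows that the characterization holds whichever optimal predictor and dual minimizer are chosen.

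\paragraph{Penalized-risk interpretation.}
Their Corollary~2.3 comes from the same proof.

\begin{corollary}\label{cor:pen}
Under Assumption~\ref{ass:cont}, $g$ minimizes $\cR_\lambda$ over $\cF_K$ for every minimizer $\lambda$ of $H$.
\end{corollary}

\section{Data-driven algorithm}\label{sec:algo}

We now apply the block description to the estimator of \citet{CDEHH}. Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{Two-sample setup.}
A base regressor $\hat f$ is learned from a labeled sample, on which we condition throughout. Calibration uses $N$ further independent copies $(X_i',S_i')$ of $(X,S)$. The symbols $\mathbf P$ and $\mathbf E$ refer to this second sample, while $\PP$ and $\E$ refer to a new individual.

\paragraph{Dithering.}
The score $\bar f$ is $\hat f+\xi$ clipped to $[-A,A]$, where $\xi$ is uniform on $[0,u]$ and drawn independently for each individual. We regard $\xi$ as an extra coordinate of $X$, which leaves $f^\star$ unchanged.

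\begin{assumption}\label{ass:dither}
In each group $s$, the function $F_s(t):=\PP_s(\bar f(X,s)\le t)$ is continuous.
\end{assumption}

\citet{CDEHH} use this property as a consequence of dithering. We state it separately because clipping can create atoms at $\pm A$. It holds, for example, when $u>0$ and $\hat f$ takes values in $[-A,A-u]$.

\paragraph{Calibrated fair predictor.}
Let $N_s$ be the number of calibration points in group $s$, let $\hat\pi_s:=N_s/N$, and let $\hat F_s$ be the empirical distribution function of their scores. The empirical dual is $\sum_s h_s(\lambda_s)$, where
\begin{equation}\label{eq:empdual}
h_s(\mu):=\langle\mu,\bl\rangle-\int\min_{y\in\cY_K}\Big\{\hat\pi_s(y-t)^2+\langle\mu,a(y)\rangle\Big\}\,d\hat F_s(t).
\end{equation}
Let $\hat\lambda_s$ be any minimizer of $h_s$. The estimator $\hat g(x,s)$ is any measurable choice of $y$ attaining the inner minimum at $\mu=\hat\lambda_s$ and $t=\bar f(x,s)$. If $N_s=0$, we set $\hat g(x,s):=p_{\theta_s}(\bar f(x,s))$ with $\theta_s:=(0,\dots,0)$.

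\begin{proposition}[Solutions of the empirical dual]\label{prop:emp}
Suppose $N_s\ge1$.
\begin{enumerate}
\item[(i)] Let $\hat q_m$ be the $\lceil N_s\ell_m\rceil$-th smallest score in group $s$. Then $(\hat\pi_s w_m(\hat q_m))_{m\in[M]}$ minimizes $h_s$.
\item[(ii)] For any minimizer $\hat\lambda_s$, there are $\theta_{s,1}\le\dots\le\theta_{s,M}$ in $[-A,A]$ with
\begin{equation}\label{eq:empq}
\hat F_s(\theta_{s,m}-)\le\ell_m\le\hat F_s(\theta_{s,m}),
\end{equation}
such that $\hat g(x,s)=p_{\theta_s}(\bar f(x,s))$ whenever $\bar f(x,s)$ lies outside a certain finite set.
\end{enumerate}
\end{proposition}

By (i), sorting the scores solves the dual exactly, so no subgradient iterations are needed.

\subsection{Theoretical study}

\paragraph{Constraint violation.}
Write $\cU(f):=\max_{s,m}|\PP_s(f(X,s)\le z_m)-\ell_m|$ and $\pi_{\min}:=\min_s\pi_s$.

\begin{theorem}[Fairness violation]\label{thm:fair}
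Under Assumption~\ref{ass:dither}, for every $\delta\in(0,1)$,
\[
\mathbf E\,\cU(\hat g)\le\sqrt{\frac{2\log(2e|\cS|)}{N\pi_{\min}}},
\qquad
\mathbf P\left(\cU(\hat g)>\sqrt{\frac{2\log(2|\cS|/\delta)}{N\pi_{\min}}}\right)\le\delta .
\]
\end{theorem}

These are the bounds of Theorems~3.1 and~3.2 in \citet{CDEHH} without the term $K^2/N$. Refining the grid therefore does not weaken the fairness guarantee.

\paragraph{Excess penalized risk.}
The next inequality holds for every realization of the calibration sample.

\begin{theorem}[Excess penalized risk]\label{thm:risk}
Under Assumptions~\ref{ass:cont} and~\ref{ass:dither}, for every minimizer $\lambda$ of $H$,
\[
\cR_\lambda(\hat g)-\cR_\lambda(g)\le4A\Big(\E\big|\hat f(X,S)-f^\star(X,S)\big|+u\Big)+8A^2\,\cU(\hat g).
\]
\end{theorem}

Combined with Theorem~\ref{thm:fair}, this gives their Theorems~3.3 and~3.4 with no dependence on $K$ or $M$. (We read the latter as in the last display of its proof, where $K^2/N$ and $\sqrt{\log(1/\delta)/N}$ are added.)

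\section*{Impact Statement}

This work concerns the analysis of an existing fairness criterion. Formula \eqref{eq:solution} may make the resulting rule easier to audit, since it is determined by $M$ score cutoffs per group. The rule needs the sensitive attribute at prediction time, and it guarantees parity only at the chosen thresholds.

\begin{thebibliography}{99}

\bibitem[Abdul Halim et~al.(2025)]{AOP}
O.~Abdul Halim, D.~Omarov and B.~Pass.
Semi-discrete multi-to-one dimensional variational problems.
arXiv:2508.09490, 2025.

\bibitem[Charpentier et~al.(2026)]{CDEHH}
A.~Charpentier, C.~Denis, R.~Elie, M.~Hebiri and F.~Hu.
Fair regression under localized demographic parity constraints.
arXiv:2603.25224, 2026.

\bibitem[Chiappori et~al.(2017)]{CMP}
P.-A.~Chiappori, R.~J.~McCann and B.~Pass.
Multi-to one-dimensional optimal transport.
\emph{Communications on Pure and Applied Mathematics}, 70:2405--2444, 2017.

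\bibitem[Chzhen et~al.(2020)]{CDHOP}
E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto and M.~Pontil.
Fair regression via plug-in estimator and recalibration with statistical guarantees.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Everett(1963)]{Everett}
H.~Everett.
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\emph{Operations Research}, 11:399--417, 1963.

\bibitem[Il Idrissi et~al.(2024)]{IBGIL}
M.~Il Idrissi, N.~Bousquet, F.~Gamboa, B.~Iooss and J.-M.~Loubes.
Quantile-constrained Wasserstein projections for robust interpretability of numerical and machine learning models.
\emph{Electronic Journal of Statistics}, 18:2721--2770, 2024.

\bibitem[Le et~al.(2026)]{LDH}
N.~S.~Le, C.~Denis and M.~Hebiri.
Demographic parity tails for regression.
arXiv:2604.02017, 2026.

\bibitem[Massart(1990)]{Massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
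\emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Milgrom and Shannon(1994)]{MS}
P.~Milgrom and C.~Shannon.
Monotone comparative statics.
\emph{Econometrica}, 62:157--180, 1994.

\bibitem[Zeng et~al.(2022)]{ZDC}
X.~Zeng, E.~Dobriban and G.~Cheng.
Bayes-optimal classifiers under group fairness.
arXiv:2202.09724, 2022.

\end{thebibliography}

\newpage
\appendix

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\paragraph{Appendix overview.}
Section~\ref{app:main} proves the main theorem from the definitions in Section~\ref{sec:setting}. Section~\ref{app:algo} proves the finite-sample results, using one outside tool, the Dvoretzky--Kiefer--Wolfowitz inequality.

\section{Proofs of main results}

\subsection{Proofs for Section~\ref{sec:setting}}\label{app:main}

\begin{lemma}\label{lem:key}
Let $q_1\le\dots\le q_M$ and $q_j\le t\le q_{j+1}$, where $0\le j\le M$. Every point of $B_j$ nearest to $t$ minimizes
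\[
y\longmapsto(y-t)^2+\sum_{m\in[M]}w_m(q_m)\,\one\{y\le z_m\}\qquad\text{over }\cY_K .
\]
\end{lemma}

\begin{proof}
The function
\begin{equation}\label{eq:minmax}
w_m(t)=\min_{y\in B_m}\ \max_{y'\in B_{m-1}}\ (y-y')(y+y'-2t)
\end{equation}
is decreasing in $t$, because $y>y'$ in every term. The penalty is constant on each block. So the minimum of the objective over $B_i$ is attained at the points nearest to $t$, and equals $G_i:=c_i(t)+\sum_{m>i}w_m(q_m)$. Now
\[
G_m-G_{m-1}=w_m(t)-w_m(q_m),
\]
which is $\le0$ for $m\le j$ and $\ge0$ for $m>j$. Hence $G_j=\min_iG_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The predictor $g$ is fair by \eqref{eq:cut} and the choice of $q_s$. Lemma~\ref{lem:key} with $q=q_s$ and $t=f^\star(x,s)$ gives \eqref{eq:pointwise}, after multiplying the objective by $\pi_s$. By \eqref{eq:risk}, for all $f\in\cF_K$ and all $\lambda$,
\begin{equation}\label{eq:gap}
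\cR_\lambda(f)-R(f^\star)+H(\lambda)
=\sum_s\E_s\Big[\max_{y\in\cY_K}\Phi_{s,\lambda}(X,y)-\Phi_{s,\lambda}\big(X,f(X,s)\big)\Big]=:\Gamma(f,\lambda).
\end{equation}
The integrand is nonnegative, and $\Gamma(g,\lambda^\star)=0$ by \eqref{eq:pointwise}. If $f$ is fair, then $\cR_\lambda(f)=R(f)$, so subtracting \eqref{eq:gap} at $(g,\lambda^\star)$ yields
\begin{equation}\label{eq:split}
\big[R(f)-R(g)\big]+\big[H(\lambda)-H(\lambda^\star)\big]=\Gamma(f,\lambda)\ge0 .
\end{equation}
Taking $\lambda=\lambda^\star$ shows that $g$ is optimal. Taking $f=g$ shows that $\lambda^\star$ minimizes $H$.

(ii) Let $f$ be optimal and let $\lambda$ minimize $H$. By \eqref{eq:split}, $\Gamma(f,\lambda)=\Gamma(g,\lambda)=0$. So both $f(X,s)$ and $g(X,s)$ maximize $\Phi_{s,\lambda}(X,\cdot)$, $\PP_s$-almost surely. For $y\ne y'$, the difference $\Phi_{s,\lambda}(x,y)-\Phi_{s,\lambda}(x,y')$ is a nonconstant affine function of $f^\star(x,s)$, so it vanishes with probability zero by Assumption~\ref{ass:cont}. The maximizer is therefore almost surely unique, which proves both claims.
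\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
Since $\Gamma(g,\lambda)=0$, identity \eqref{eq:gap} gives $\cR_\lambda(f)-\cR_\lambda(g)=\Gamma(f,\lambda)\ge0$ for all $f\in\cF_K$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:algo}}\label{app:algo}

\begin{proof}[Proof of Proposition~\ref{prop:emp}]
(i) Let $\tau$ be uniform on $(0,1)$ and let $T$ be the $\lceil N_s\tau\rceil$-th smallest score in group $s$, so that $T$ has distribution function $\hat F_s$. When $\ell_j<\tau\le\ell_{j+1}$ we have $\hat q_j\le T\le\hat q_{j+1}$, and we let $W$ be a point of $B_j$ nearest to $T$. Then $\E_\tau[a(W)]=\bl$. Choosing $y=W$ in \eqref{eq:empdual} gives $h_s(\mu)\ge-\hat\pi_s\E_\tau[(W-T)^2]$ for every $\mu$. By Lemma~\ref{lem:key}, equality holds for $\mu_m=\hat\pi_sw_m(\hat q_m)$.

(ii) Fix $m$. Let $L(t)$ and $U(t)$ be the minima of $\hat\pi_s(y-t)^2+\langle\hat\lambda_s,a(y)\rangle$ over the grid points $y\le z_m$ and $y>z_m$, respectively. As in \eqref{eq:minmax}, $D:=U-L$ is a min--max of finitely many affine functions with negative slopes. It is thus a decreasing bijection of $\R$. Let $\theta_{s,m}$ be its zero. Every minimizing $y$ satisfies $y\le z_m$ if $t<\theta_{s,m}$, and $y>z_m$ if $t>\theta_{s,m}$.

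Adding $\eta$ to $\hat\lambda_{s,m}$ turns the inner minimum into $\min(L+\eta,U)=U-(D-\eta)_+$. Hence $\eta=0$ minimizes
\[
\eta\longmapsto\eta\,\ell_m+\int\big(D(t)-\eta\big)_+\,d\hat F_s(t).
\]
This function is piecewise affine. Its slope is $\ell_m-\hat F_s(\theta_{s,m}-)$ just to the right of $0$ and $\ell_m-\hat F_s(\theta_{s,m})$ just to the left, which proves \eqref{eq:empq}. Since $0<\ell_1<\dots<\ell_M<1$, \eqref{eq:empq} forces the $\theta_{s,m}$ to be nondecreasing in $m$ and to lie in $[-A,A]$.

Finally, if $\theta_{s,j}<t<\theta_{s,j+1}$, every minimizing $y$ lies in $B_j$ and is therefore a point of $B_j$ nearest to $t$. It equals $p_{\theta_s}(t)$ unless $t$ is the midpoint of two grid points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
By Proposition~\ref{prop:emp}(ii), Assumption~\ref{ass:dither} and \eqref{eq:cut}, we have $\PP_s(\hat g(X,s)\le z_m)=F_s(\theta_{s,m})$. If $N_s\ge1$, then \eqref{eq:empq} and the continuity of $F_s$ give
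\[
\max_m\big|F_s(\theta_{s,m})-\ell_m\big|\le\sup_t\big|\hat F_s(t)-F_s(t)\big|.
\]
The inequality of \citet{Massart} states that the empirical distribution function of $k$ independent draws is at uniform distance more than $\varepsilon$ from the true one with probability at most $2e^{-2k\varepsilon^2}$. Given the labels $S_i'$, the violation in group $s$ therefore exceeds $\varepsilon$ with probability at most $2e^{-2N_s\varepsilon^2}$. This also holds, trivially, when $N_s=0$. As $N_s$ is binomial, for $0<\varepsilon\le1$,
\[
\mathbf P\big(\cU(\hat g)>\varepsilon\big)\le2\sum_s\Big(1-\pi_s\big(1-e^{-2\varepsilon^2}\big)\Big)^N\le2|\cS|\,e^{-N\pi_{\min}\varepsilon^2/2},
\]
where we used $1-e^{-2\varepsilon^2}\ge\varepsilon^2/2$. For $\varepsilon>1$ the probability is zero. This proves the second bound. Moreover,
\[
\mathbf E\big[N\pi_{\min}\,\cU(\hat g)^2/2\big]\le\int_0^\infty\min\big(1,2|\cS|e^{-r}\big)\,dr=\log(2e|\cS|),
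\]
and Jensen's inequality gives the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Put $\mu_{s,m}:=\pi_sw_m(\theta_{s,m})$ and $v_{s,m}:=\PP_s(\hat g(X,s)\le z_m)-\ell_m$. In group $s$ we have $\hat g=p_{\theta_s}(\bar f)$ almost surely, so Lemma~\ref{lem:key} gives
\[
\pi_s(\hat g-\bar f)^2+\langle\mu_s,a(\hat g)\rangle\le\pi_s(g-\bar f)^2+\langle\mu_s,a(g)\rangle .
\]
Replacing $\bar f$ by $f^\star$ changes the difference of the two sides by $2\pi_s(\hat g-g)(\bar f-f^\star)\le4A\pi_s|\bar f-f^\star|$. Take $\E_s$, sum over $s$, and use \eqref{eq:risk} and the fairness of $g$:
\begin{equation}\label{eq:excess}
\cR_\lambda(\hat g)-\cR_\lambda(g)\le4A\,\E|\bar f-f^\star|+\sum_{s,m}(\lambda_{s,m}-\mu_{s,m})\,v_{s,m}.
\end{equation}
Clipping is $1$-Lipschitz, so $|\bar f-f^\star|\le|\hat f-f^\star|+u$.

It remains to bound the multipliers. Since $w_m$ is decreasing, $\mu_{s,m}/\pi_s\in[w_m(A),w_m(-A)]$. The same holds for $\lambda_{s,m}/\pi_s$. Indeed, at a score $t$, the least value of $\pi_s(y-t)^2+\langle\lambda_s,a(y)\rangle$ on $B_m$ minus its least value on $B_{m-1}$ is $\pi_sw_m(t)-\lambda_{s,m}$. By Theorem~\ref{thm:main}(ii) and the fairness of $g$, each of these blocks contains the minimizer with positive probability. So this difference is $\ge0$ for some $t\in[-A,A]$ and $\le0$ for some $t\in[-A,A]$, as required. Telescoping now gives
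\[
\sum_{s,m}|\lambda_{s,m}-\mu_{s,m}|\le\sum_m\big(w_m(-A)-w_m(A)\big)=(c_M-c_0)(-A)-(c_M-c_0)(A)\le8A^2,
\]
because $0\le c_j\le4A^2$ on $[-A,A]$. Insert this in \eqref{eq:excess} and use $|v_{s,m}|\le\cU(\hat g)$.
\end{proof}

\end{document}
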